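# Beyond Unbiased Forecasts: Minimax Accuracy and Horizons for Poisson Cascades with a Known Tail Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ribeiro, Hoang and Singh showed that, for Poisson cascades with heavy-tailed sizes, unbiased forecasts of the average size fail past twice the observation window. *How well can an arbitrary forecast do?* We study the minimax relative squared error $R$ in their model. There are about $n$ cascades, the horizon is $c$ times the window, and the size distribution at the horizon lies under a known envelope.

For regular envelopes $e^{-\Theta(V(j))}$, from stretched exponential to exponential, and a large enough maximum size, we determine $\log(1/R)$ up to multiplicative and additive constants, uniformly in $2\le c\le\sqrt n$. It is $(\log n)/c$ plus the square of a truncated integral of $V(x)x^{-3/2}$. With unbounded sizes, these envelopes therefore have only two possible horizons. The error vanishes exactly when $c=o(\log n)$ if the full integral converges, and exactly when $c=n^{o(1)}$ if it diverges. For fixed $c$ and envelopes of order $j^{-\beta}b^j$, we find $R$ itself up to a constant factor, except for a range of maximum sizes between orders $\log n$ and $\log^2 n$.

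**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Nonparametric statistics

**General Terms:** Theory; Algorithms

**Keywords:** Cascade Forecast; Minimax Risk; Binomial Thinning

## 1. INTRODUCTION

A short recording of a social network misses every cascade that has not yet produced an event. The missed cascades tend to be small, so a forecast of the average cascade size has to estimate how many of them there are.

Ribeiro, Hoang and Singh [16, Theorem 4.2] quantified this difficulty for unbiased forecasts from $[0,T]$ to $[0,cT]$. If size probabilities decay like $b^j$, the mean squared error grows exponentially in the maximum size $W$ once $c>1+1/b$. For heavier tails this happens once $c>2$.

Their theorem gives only lower bounds, and it does not cover biased forecasts. In closely related sampling problems, biased estimators reach squared error about $n^{-1/(c-1)}$ without tail assumptions [14, 15], and prediction is possible up to a logarithmic horizon [13]. These results do not describe the role of the tail, which is the subject of [16]. *Given a bound on the tail, how far ahead can we forecast, and how accurately?*

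### Contributions

We prove matching upper and lower bounds that apply to all forecasts, in the worst case over size distributions under a known envelope.

- **Growing horizons (Theorem 4.1).** For regular tails and large enough $W$, one formula gives the order of the number of correct digits of the best forecast for all $2\le c\le\sqrt n$. The dividing line for long-range forecasting is near $e^{-\sqrt j}$. With unbounded sizes, the envelope $e^{-j^\gamma}$ permits exactly $c=o(\log n)$ when $0<\gamma<1/2$, and exactly $c=n^{o(1)}$ when $1/2\le\gamma\le1$.
- **Fixed horizons (Theorem 4.2).** For envelopes of order $j^{-\beta}b^j$, we find the order of the risk below and at the threshold of [16] for every $W$. Above the threshold, exponential growth in $W$ affects every forecast while $W$ is at most a small multiple of $\log n$. Once $W\ge C\log n$ (or $W\ge C\log^2n$ for power laws), the risk has order $n^{-\alpha}(\log n)^{1-2\beta-\alpha(1-\beta)}$, with $\alpha$ in closed form.

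### Outline

Section 2 sets up the problem and Section 3 describes the forecasts. Section 4 states and proves the theorems, and Section 5 evaluates them on common tails. Section 6 reviews earlier work and Section 7 concludes.

## 2. DEFINITIONS

Throughout, $p=1/c$, $q=1-p$, $r=c-1$ and $L=\log n$.

DEFINITION 2.1. *[Cascade Model] There are $\nu$ cascades, where $\nu\in[n,2n]$ is unknown. Their sizes $N_i$ at time $cT$ are i.i.d. with distribution $\theta$ on $\{1,\dots,W\}$, and $W=\infty$ is allowed. Given the sizes, the counts at time $T$ are independent with $X_i\sim\mathrm{Bin}(N_i,p)$. A forecast is a possibly randomized function of the multiset of positive counts. Its target is $m=S/\nu$, where $S=\sum_iN_i$.*

This is the Poisson model of [16] in the form given by its Lemmas 4.1 and 4.2. Given the counts, timestamps are uniform, so a forecast can simulate them. The expected number of observed cascades lies between $n/c$ and $2n$.

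DEFINITION 2.2. *[Risk] An envelope is a positive summable sequence $(w_j)_{j\ge1}$ with sum greater than one. Fix $W_0\ge2$ with $\sum_{j\le W_0}w_j>1$, and assume $W\ge W_0$. The minimax risk is*
$$R=\inf_{\hat m}\ \sup_{\nu\in[n,2n]}\ \sup_{\theta:\ \theta_j\le w_j}\mathbb E\,(\hat m/m-1)^2 .$$

Relative error keeps the risk finite for very heavy tails. Since $m\ge1$, our lower bounds also hold for the error $\mathbb E(\hat m-m)^2$ used in [16]. Our upper bounds hold for that error whenever $\sum_j j^2w_j<\infty$ (Lemma 4.1).

The envelope constrains sizes at time $cT$ and stays fixed as $c$ varies. Increasing $c$ thus means seeing a smaller part of the same cascades. Data can always be thinned further, so $R$ is nondecreasing in $c$. It is also nondecreasing in $W$, and $R\le1$.

DEFINITION 2.3. *[Regular Tail] A function $V$ on $[1,\infty)$ is regular if $V(1)=1$, $V(x)/x$ is nonincreasing, and $V(x)/x^\gamma$ is nondecreasing for some $\gamma>0$. An envelope has tail $V$ if $\log(1/w_j)\asymp V(j)$ for large $j$.*

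A regular $V$ is continuous and strictly increasing, with $x^\gamma\le V(x)\le x$.

The positive constants $C,\kappa$, and those hidden in $\lesssim$ and $\asymp$, may change between lines. They depend only on $w$, $V$ and $\gamma$, and also on $c$ when $c$ is declared fixed. We always take $n$ large. We write
$$(P\Delta)_k=\sum_j\Delta_j\binom jkp^kq^{j-k},\qquad d=P(w\mathbf 1_{j\le W}).$$
If $\Delta$ has generating function $F(z)$, then $P\Delta$ has generating function $F(q+pz)$.

## 3. ALGORITHM

All our forecasts estimate the numerator and denominator of $m$ separately.

**Algorithm 1** The Weighted Count Forecast

**Input:** the positive counts $X_i$, and weights $(h_k)_{k\ge0}$ with $h_0=1$.

1. $\hat S\Leftarrow c\sum_iX_i$
2. $\tilde\nu\Leftarrow\sum_{i:X_i>0}(1-h_{X_i})$
3. $\hat\nu\Leftarrow$ the point of $[n,2n]$ nearest to $\tilde\nu$
4. **return** $\hat m=\hat S/\hat\nu$

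### 3.1 Choosing the Weights

We use three families. The *unbiased weights* $h_k=(-r)^k$ are classical [6, 7]. The *polynomial weights* are built in Lemma 4.4. The *contour weights* depend on an integer $K\ge1$ and a number $b\in(0,1]$ with $br>1$, as follows.

Put
$$\rho=\frac{1-bq}{bp},\qquad z_0=bq,\qquad r_0=bp\sqrt\rho,\qquad H=\tfrac12\sqrt{(1+z_0^2-r_0^2)^2-4z_0^2}.$$
Let $\Gamma$ be the circle $|z-z_0|=r_0$. Since $(1-z_0)^2-r_0^2=(1-b)(1-bq)$, it lies in the unit disk, touching the boundary only when $b=1$. The condition $br>1$ says that $z_0>r_0$, so the origin is outside $\Gamma$.

We define a function $B$ and numbers $a,s\in(0,1)$ such that $B(0)=a$ and
$$B(z_0+r_0u)=s\tilde B(u),$$
where $B$ and $\tilde B$ have modulus one almost everywhere on the unit circle.

- If $b<1$, let $a\in(0,1)$ solve $(a-z_0)(1/a-z_0)=r_0^2$, and let $B(z)=(a-z)/(1-az)$. Substitution gives $s=r_0/(1-az_0)$ and $\tilde B(u)=(\tilde a-u)/(1-\tilde au)$, where $\tilde a=r_0/(1/a-z_0)\in(0,1)$. It also gives $1/a-a=2H/z_0$ and $1/s-s=2H/r_0$.
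- If $b=1$, let $B(z)=\exp(-\frac{1+z}{1-z})$. Then $a=e^{-1}$, $s=e^{-r}$ and $\tilde B(u)=\exp(-c\frac{1+u}{1-u})$.

The contour weights, which are real by symmetry, are
$$h_k=\frac{-1}{2\pi\mathrm i\,(1-a^{2K})}\oint_\Gamma\Big(\frac{cz}b-r\Big)^k\Big(\frac a{B(z)}\Big)^K\frac{dz}z. \tag{1}$$
Their accuracy is governed by
$$\alpha=\frac{\log a}{\log s}=\begin{cases}\operatorname{arsinh}(H/z_0)\big/\operatorname{arsinh}(H/r_0),&b<1,\\ 1/(c-1),&b=1.\end{cases}\tag{2}$$
We have $\alpha<1$ because $z_0>r_0$. The exponent is continuous at $b=1$, where $H\to0$ and $r_0/z_0\to1/r$.

## 4. THEORY

**Roadmap:** Section 4.1 states the theorems. Section 4.2 reduces them to questions about sequences. Sections 4.3 and 4.4 treat growing and fixed horizons, and Section 4.5 returns to the paradox of [16].

### 4.1 Accuracy Bounds for Arbitrary Forecasts

THEOREM 4.1. *Let $w$ have regular tail $V$, let $V(W)\ge\log n$, and let $2\le c\le\sqrt n$. Let $J$ be the largest $x\ge1$ with*
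$$V(x)\log\big(2+cV(x)/x\big)\le\log n,$$
*and put*
$$I=\int_1^J\frac{V(x)}{x^{3/2}}\,dx,\qquad \Lambda=\frac{\log n}c+I^2 .$$
*Then, with constants independent of $n$, $c$ and $W$,*
$$e^{-C(1+\Lambda)}\le R\le Ce^{-\kappa\Lambda}.$$
*For the same range of $c$, these bounds hold with $\Lambda=(\log n)/c$ for every envelope with $w_j\gtrsim e^{-j^\gamma}$ for some $0<\gamma<1/2$, provided $W\ge(\log n)^{1/\gamma}$.*

COROLLARY 4.1. *Let $w$ have regular tail $V$, let $W=\infty$, and let $c=c_n\ge2$.*

1. *If $\int_1^\infty V(x)x^{-3/2}dx<\infty$, then $R\to0$ if and only if $c=o(\log n)$. This also holds for the envelopes in the last sentence of Theorem 4.1.*
2. *If the integral diverges, then $R\to0$ if and only if $\log c=o(\log n)$.*

For fixed $c$ we can be more precise. Part 1 below covers cases 1, 2(c), 3(b) and 3(c) of [16, Theorem 4.2]. Part 2 corresponds to case 2(b), and parts 3 and 4 to cases 2(a) and 3(a).

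THEOREM 4.2. *Fix $c>1$. In parts 2 and 3 assume $w_j\asymp j^{-\beta}b^j$, where either $0<b<1$ and $\beta\in\mathbb R$, or $b=1$ and $\beta>1$.*

1. *If $\sum_jw_j(c-1)^j<\infty$, then $R\asymp1/n$ for all $W$.*
2. *If $b<1$ and $c=1+1/b$, then $R\asymp n^{-1}\sum_{j\le\min(W,\log n)}j^{-\beta}$ for all $W$.*
3. *If $c>1+1/b$, there are $\kappa,C>0$ such that*

   (a) *$R\asymp W^{-\beta}\big(b(c-1)\big)^W/n$, provided $W\le\kappa\log n$;*

   (b) *$R\asymp n^{-\alpha}(\log n)^{1-2\beta-\alpha(1-\beta)}$, provided $W\ge C\log n$ when $b<1$, or $W\ge C\log^2n$ when $b=1$.*
4. *If only $\log w_j=j\log b+o(j)$ with $0<b\le1$, and if $c>1+1/b$ and $W/\log n\to\infty$, then $R=n^{-\alpha+o(1)}$.*

### 4.2 Reductions

For given weights and $X\sim\mathrm{Bin}(j,p)$, let $e_j=\mathbb Eh_X$ and $v_j=\mathbb Eh_X^2$.

LEMMA 4.1. *Let $Z=|\hat\nu-\nu|/n\le1$. The risk of Algorithm 1 is $O(\mathbb EZ^2+c/n)$, and*
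$$\mathbb EZ^2\lesssim\Big(\sum_{j\le W}w_j|e_j|\Big)^2+\frac1n\sum_{j\le W}w_jv_j .$$
*If $\sum_j j^2w_j<\infty$, the same bound holds for $\mathbb E(\hat m-m)^2$.*

PROOF. Since $h_0=1$, we have $\nu-\tilde\nu=\sum_{i\le\nu}h_{X_i}$. This is a sum of i.i.d. terms, and step 3 can only reduce the error, which gives the bound on $\mathbb EZ^2$. Next,
$$\hat m-m=\frac{\hat S-S}{\hat\nu}+m\,\frac{\nu-\hat\nu}{\hat\nu},\qquad\mathbb E[(\hat S-S)^2\mid S]=rS .$$
After division by $m$, the first term has second moment at most $4r/n$, and the second is at most $Z$ in absolute value. For absolute error, use $\mathbb ES\lesssim n$ and $\mathbb E\,m^2Z^2\le2(\mathbb Em)^2\mathbb EZ^2+2\operatorname{Var}m$, where $\operatorname{Var}m\lesssim1/n$. $\square$

The lower bounds use Le Cam's two-point method [18].

LEMMA 4.2. *(i) If $|\Delta_j|\le w_j$ for $1\le j\le W$, $\Delta_j=0$ otherwise, and*
$$\chi(\Delta):=\sum_{1\le k\le W}(P\Delta)_k^2/d_k\le1/n,$$
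*then $R+c/n\gtrsim(\sum_j\Delta_j)^2$.*

*(ii) $R\gtrsim1/n$ for each fixed $c>1$, and uniformly over $c\ge2$.*

PROOF. (i) Let $\omega=|\sum_j\Delta_j|>0$, $A=\sum_{j\le W}w_j$, and $\lambda_j^\pm=\frac{3n}2(w_j/A\pm\varepsilon\Delta_j)$ for $j\le W$. Note that $A$ is bounded and bounded away from one. For a small constant $\varepsilon$ we therefore have $\lambda_j^\pm\ge3nw_j/(4A)$, the totals $\nu^\pm=\sum_j\lambda_j^\pm$ lie in $[1.4n,1.6n]$, and $\theta^\pm=\lambda^\pm/\nu^\pm\le w$.

Under hypothesis $\pm$, draw $\nu\sim\mathrm{Poisson}(\nu^\pm)$ and draw sizes from $\theta^\pm$. The numbers of cascades with counts $k=1,2,\dots$ are then independent Poisson variables with means $(P\lambda^\pm)_k$. The Kullback–Leibler divergence between the two laws of the data is at most
$$\sum_{k\ge1}\frac{(P\lambda^+-P\lambda^-)_k^2}{(P\lambda^-)_k}\le12A\varepsilon^2n\chi(\Delta)\le\frac18 .$$
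By Pinsker's inequality, the two error probabilities of any test sum to at least $3/4$.

Take a forecast with worst-case risk $R'$, and let $\tau=\varepsilon\omega/100\le1/100$. By Chebyshev's inequality, each of $\nu/\nu^\pm$, $\hat S/S$ and $\hat m/m$ is within $\tau$ of one, except with probability $O((R'+c/n)/\tau^2)$. Here the first event ensures $\nu\in[n,2n]$, so the risk bound applies. When all three hold, $\hat S/\hat m$ is within $7n\tau$ of $\nu^\pm$. Since $|\nu^+-\nu^-|=300n\tau$, this statistic identifies the hypothesis. Hence $R'+c/n\gtrsim\tau^2$.

(ii) Take $\nu=n$ and $\theta\propto w$ on $\{1,\dots,W_0\}$. Reveal all counts, and all sizes except those with $X_i=0$ and $N_i\le2$. The hidden sizes are conditionally independent with a fixed nondegenerate law, and their expected number is of order $n$. So the expected conditional variance of $m$ is of order $1/n$, while $m\le W_0$. Uniformity follows from monotonicity in $c$. $\square$

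LEMMA 4.3. *Let $f_j$ be the Taylor coefficients of $B^K$, and let $\tilde f_k$ be the Fourier coefficients of $\tilde B(u)^Kr_0/(r_0+z_0u)$ on $|u|=1$. The weights (1) satisfy $h_0=1$ and, for $j\ge1$ and $k\ge0$,*
$$|e_j|=\frac{a^Kb^{-j}|f_j|}{1-a^{2K}},\qquad|h_k|=\frac{(a/s)^K\rho^{k/2}|\tilde f_k|}{1-a^{2K}}.$$
*Consequently, for every envelope,*
$$R\lesssim n^{-1/r}+c/n,\tag{3}$$
*for each fixed $c>2$ and uniformly over $c\ge3$.*

PROOF. We have $\mathbb E(cz/b-r)^X=(z/b)^j$. Between $\Gamma$ and the unit circle, $|B|\ge s$. So in that region the only possible pole of $z^{j-1}(a/B)^K$ is at the origin, with residue $\mathbf 1_{j=0}$. When $b=1$, the integrand is bounded near the point of tangency, which can therefore be excised. On the unit circle $1/B=\bar B$, and the residue theorem gives
$$(1-a^{2K})e_j=\mathbf 1_{j=0}-a^Kb^{-j}f_j .$$
As $f_0=a^K$, we get $h_0=e_0=1$. The formula for $|h_k|$ follows by substituting $z=z_0+r_0u$, for which $cz/b-r=\sqrt\rho\,u$, and conjugating the integral.

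For (3), take $b=1$ and $K=\lfloor L/(2r)\rfloor$. If $K=0$ the claim is trivial. Otherwise $\rho=1$, $|e_j|\le2e^{-K}$ and $|h_k|\le2e^{K(r-1)}/(r-1)$. Now apply Lemma 4.1. $\square$

### 4.3 Growing Horizons

In this section constants do not depend on $c$. We first record three facts:
$$V(J)\log\Big(2+\frac{cV(J)}J\Big)=L,\qquad I^2\lesssim L,\qquad\frac{V(x)}{\sqrt x}\le1+I\quad(1\le x\le J).\tag{4}$$
The first holds by continuity. The second follows from $\int_1^\infty\min(x,y)x^{-3/2}dx\le4\sqrt y$ with $y=V(J)\le L/\log2$. For the third, $V(y)\ge yV(x)/x$ on $[1,x]$, so $I\ge2V(x)/\sqrt x-2$.

**Intuition:** The mean of any polynomial in the size has an unbiased estimate from the counts. The data can afford a degree of order $V(J)$. As functions of $\sqrt j$, such polynomials can imitate frequencies up to order $I$. These frequencies suffice to single out $j=0$ with error $e^{-\kappa I^2}$.

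LEMMA 4.4. *If $w$ has regular tail $V$ and $2\le c\le\sqrt n$, then $R\lesssim e^{-\kappa I^2}$.*

PROOF. Choose a small constant $\varepsilon\in(0,1)$ such that $U=\varepsilon V$ satisfies $\sum_jw_je^{2U(j)/\gamma}<\infty$. Put $K=U(J)\le J$ and $l=\lfloor(\varepsilon I/1100)^2\rfloor$. We may assume $l\ge1$, since otherwise $I$ is bounded.

*Step 1: a band-limited function.* With $\operatorname{sinc}y=(\sin y)/y$, let
$$f(x)=\prod_{i=1}^l\Big[\Big(1-\frac xi\Big)\operatorname{sinc}^2\big(3\sqrt{x/l}\big)\Big].$$
Then $f(0)=1$ and $f(1)=\dots=f(l)=0$. For integers $j>l$,
$$|f(j)|\le(ej/l)^l\,(l/(9j))^l\le e^{-l}.$$
At $x=y^2$, the $i$-th factor equals $\operatorname{sinc}^2(3y/\sqrt l)-\frac l{9i}\sin^2(3y/\sqrt l)$. This is the Fourier transform of an even real measure on $[-6/\sqrt l,6/\sqrt l]$ with total variation at most $1+l/i$. Convolving these measures gives
$$f(y^2)=\int_{|\xi|\le6\sqrt l}e^{\mathrm i\xi y}\mu(d\xi),\qquad\|\mu\|\le\binom{2l}l\le4^l,$$
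with $\mu$ even and real.

*Step 2: polynomial approximation.* Let $\mathcal K=\{l,2l,4l,\dots\}\cap[1,K]$. For $k\in\mathcal K$ put $x_k=U^{-1}(k)\le J$ and $t_k=k/(16e\sqrt{x_k})$, and let $t=\sum_kt_k$. If $l\le U(x)\le K$, the members of $\mathcal K$ not exceeding $U(x)$ sum to at least $U(x)/2$. Hence
$$\sum_{k\in\mathcal K}\frac k{\sqrt{x_k}}=\frac12\int_1^\infty\sum_{k\in\mathcal K,\ k\le U(x)}k\ \frac{dx}{x^{3/2}}\ \ge\ \frac14\int_1^J\frac{U(x)-\min(x,l)}{x^{3/2}}dx\ \ge\ \frac{\varepsilon I-4\sqrt l}4 .$$
Thus $t\ge6\sqrt l$. In particular, $\mathcal K$ is nonempty and $l\le K$.

Let $G(x)=\prod_{k\in\mathcal K}\max(1,x/x_k)^{k/2}$. For $x\ge x_k$, regularity gives $x/x_k\le(U(x)/k)^{1/\gamma}$. Using $k\log(U/k)\le\sqrt{kU}$ and summing a geometric series, we get
$$G(x)\le e^{2U(x)/\gamma}.$$

Write $E_k(u)=\sum_{i<k}u^i/i!$ and define
$$\hat f(y^2)=\int\prod_{k\in\mathcal K}E_k(\mathrm i\xi t_ky/t)\,\mu(d\xi).$$
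Because $\mu$ is even and real, $\hat f$ is a real polynomial. Its degree is at most $K$, and $\hat f(0)=1$.

At $y=\sqrt j$, Taylor's theorem shows that the $k$-th factor differs from $e^{\mathrm i\xi t_ky/t}$ by at most $(t_ky)^k/k!\le16^{-k}(j/x_k)^{k/2}$. The product therefore differs from $e^{\mathrm i\xi y}$ by at most
$$G(j)\Big(\prod_{k\in\mathcal K}(1+16^{-k})-1\Big)\le2\cdot16^{-l}G(j).$$
It follows that
$$|\hat f(j)|\le3e^{-l}e^{2U(j)/\gamma}\qquad(j\ge1).\tag{5}$$

*Step 3: the weights.* For complex $y$ with $|y|^2\le2J$, the $k$-th factor has modulus at most $e^k(J/x_k)^{k/2}$. So $|\hat f|\le4^le^{2K}G(J)\le C^K$ on $|x|\le2J$, where $C$ depends only on $\gamma$.

Expand $\hat f(x)=\sum_{i\le K}g_i\binom xi$. Then
$$|g_i|=\Big|\frac{i!}{2\pi\mathrm i}\oint_{|x|=2J}\frac{\hat f(x)\,dx}{x(x-1)\cdots(x-i)}\Big|\le C^K(K/J)^i .$$
The polynomial weights are $h_k=\sum_ig_ic^i\binom ki$. Since $\mathbb E\binom Xi=p^i\binom ji$, they satisfy $h_0=1$ and $e_j=\hat f(j)$.

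Given $j\ge1$, put $\tau=\min(1,cK/j)$. Then
$$|h_k|\le C^K\max(1,\ cK/J,\ j/J)^K(1+\tau)^k,\qquad\mathbb E(1+\tau)^{2X}\le e^{3p\tau j}\le e^{3K}.$$
For $j\ge J$, regularity gives $(j/J)^{2K}\le(U(j)/K)^{2K/\gamma}\le e^{2U(j)/\gamma}$. By (4), for $\varepsilon$ small enough,
$$\sum_jw_jv_j\lesssim\big(C(2+cV(J)/J)\big)^{2\varepsilon V(J)}\le\sqrt n .$$
Lemma 4.1 and (5) now give $R\lesssim e^{-2l}+n^{-1/2}$. The claim follows because $I^2\lesssim L$. $\square$

The next lemma supplies a perturbation of the size distribution that respects the tail and almost disappears under thinning.

LEMMA 4.5. *Let $V$ be regular, let $2\le c\le\sqrt n$, and fix $D\ge2$. There is a real power series $F=\sum_jF_jz^j$, analytic on the closed unit disk, with the following properties, where $C$ may depend on $D$:*

*(i) $F(1)=0$ and $F(0)\ge e^{-C(1+\Lambda)}$;*

*(ii) $|F(z)|\le n^{-2}$ for $|z-q|\le p$;*

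*(iii) $|F_j|\le e^{C(1+\Lambda)}e^{-DV(j)}$ for $j\ge1$.*

PROOF. Put $U=DV$, $\eta=U(J)/J\le D$, $\varrho=e^\eta$, and
$$\Phi(z)=\frac{\varrho(1-z)}{\varrho^2-z}.$$
Direct calculation gives $\Phi(0)=e^{-\eta}$ and
$$1-\Phi(z)=\frac{(\varrho-1)(\varrho+z)}{\varrho^2-z},\qquad|\Phi(z)|^2-1=\frac{(\varrho^2-1)(|z|^2-\varrho^2)}{|\varrho^2-z|^2}.\tag{6}$$

We will choose constants $A_0\ge1$ and then $A\ge2$, depending only on $D$. For integers $1\le i\le U(J)$, let $x_i$ be the least $x\ge1$ with $U(x)\ge i$. Set
$$l=A^2D^2(1+I)^2+\frac{4DL}c,\qquad M=\Big\lceil\frac l\eta\Big\rceil,\qquad n_i=\Big\lceil\frac{A\sqrt l}{\eta\sqrt{x_i}}\Big\rceil,$$
so that $l\asymp1+\Lambda$. Define
$$g(u)=u^M\prod_i\frac{1+u+\dots+u^{n_i-1}}{n_i},\qquad F=g\circ\Phi .$$

By (4),
$$\sum_ix_i^{-1/2}\le\frac12\int_1^\infty\frac{\min(U(x),U(J))}{x^{3/2}}dx\le D(1+I),\qquad U(J)\le\frac{D^2(1+I)^2}\eta .$$
Hence $M+\sum_in_i\le4l/\eta$, and for all complex $u$,
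$$|g(u)|\le\max(1,|u|)^{4l/\eta}\prod_i\min\Big(1,\frac2{n_i|1-u|}\Big).\tag{7}$$

*(i)* Clearly $F(1)=0$. The coefficients of $g$ are nonnegative and sum to one, so $F(0)=g(e^{-\eta})\ge e^{-4l}$.

*(ii)* For $|z-q|\le p$ and $z\ne1$, we have $\operatorname{Re}\frac1{1-z}\ge c/2$. Therefore
$$|\Phi(z)|\le\frac\varrho{1+c(\varrho^2-1)/2}=\frac1{\cosh\eta+r\sinh\eta}\le\frac1{1+c\eta_0},\qquad\eta_0=\frac{V(J)}J .$$
Since $|g(u)|\le|u|^M$ for $|u|\le1$, it suffices to show $M\log(1+c\eta_0)\ge2L$.

If $c\eta_0\le1$, the left side is at least $lc/(2D)\ge2L$. If $c\eta_0>1$, then (4) gives $\log(1+c\eta_0)\ge L/(2V(J))$. The left side is then at least $lLJ/(2DV(J)^2)$, which is at least $2L$ by (4).

*(iii)* By (6), $|F|\le1$ on $|z|\le\varrho$, so $|F_j|\le e^{-\eta j}$. This settles $j\ge J$, where $\eta j\ge U(j)$. It also settles $j\le A_0^2l$, where $U(j)\le DA_0^2l$.

Now let $A_0^2l<j<J$. Put $\sigma=U(j)/j$ and $\tau=A_0\sqrt{l/j}$. By regularity and (4), $\eta\le\sigma\le\tau<1$. We apply Cauchy's formula for $F_j$ on the contour made of

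- the inner arc $|z|=\varrho$, $|\arg z|\le\tau$;
- the two segments $\arg z=\pm\tau$, $\varrho\le|z|\le e^{2\sigma}$;
- the outer arc $|z|=e^{2\sigma}$, $|\arg z|\ge\tau$.

The contour has bounded length. The only pole of $F$, at $\varrho^2$, lies outside it.

On the segments and the outer arc, $|\varrho^2-z|\ge\tau/2$. So (6) gives $\log|\Phi(z)|\le C\eta\tau^{-2}\log|z|$ there. On the inner arc $|\Phi|=1$. For $A_0$ large enough, the whole contour therefore satisfies
$$\max(1,|\Phi(z)|)^{4l/\eta}\le|z|^{4Cj/A_0^2}\le|z|^{j/2}.$$
On the outer arc, (7) now gives $|F(z)z^{-j}|\le e^{-\sigma j}=e^{-U(j)}$.

On the inner arc and the segments, $|\varrho^2-z|\lesssim\tau$ and $|\varrho+z|\ge1$. So $|1-\Phi|\ge\kappa\eta/\tau$ by (6). Every $i\le U(j)$ has $x_i\le j$, and hence
$$n_i|1-\Phi|\ge\kappa A/A_0\ge2e$$
for $A$ large enough. Then (7) gives $|F(z)z^{-j}|\le e^{-\lfloor U(j)\rfloor}$ on these parts. Thus $|F_j|\lesssim e^{-U(j)}$. $\square$

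PROOF OF THEOREM 4.1. *Upper bound.* By (3), and by monotonicity for $2\le c<3$, every envelope satisfies $R\lesssim e^{-\kappa L/c}$. The geometric mean of this bound and Lemma 4.4 gives $R\lesssim e^{-\kappa\Lambda}$.

*Lower bound.* Choose $D\ge2$ with $w_j\gtrsim e^{-DV(j)}$, and take $F$ and $C$ from Lemma 4.5. Let $W'\le W$ be the least integer with $V(W')\ge L$, so $W'\le L^{1/\gamma}+1$. Put
$$\Delta_j=\varepsilon e^{-C(1+\Lambda)}F_j\,\mathbf 1_{1\le j\le W'} .$$
For a small constant $\varepsilon$, we have $|\Delta_j|\le w_j$ and hence $|(P\Delta)_k|\le d_k$.

The terms with $j>W'$ that we discarded have total absolute value at most $\varepsilon\sum_{j>W'}e^{-2V(j)}\lesssim\varepsilon/n$. By (ii), every coefficient of $F(q+pz)$ is at most $n^{-2}$ in absolute value. So, for small $\varepsilon$,
$$\chi(\Delta)\le\sum_{k=1}^{W'}|(P\Delta)_k|\le\varepsilon W'n^{-2}+O(\varepsilon/n)\le1/n .$$
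By (i), $|\sum_j\Delta_j|\ge\varepsilon e^{-2C(1+\Lambda)}-O(1/n)$. Lemma 4.2(i) then gives $R+c/n\gtrsim e^{-4C(1+\Lambda)}$. By Lemma 4.2(ii), $c/n\le n^{-1/2}\lesssim\sqrt R$. Since also $R\le\sqrt R$, the lower bound follows.

This argument used only $w_j\gtrsim e^{-DV(j)}$. For the last sentence of the theorem, apply it with $V(x)=x^\gamma$, for which $I$ is bounded. $\square$

PROOF OF COROLLARY 4.1. For $c\le\sqrt n$, the theorem shows that $R\to0$ exactly when $\Lambda\to\infty$. If the integral converges, this means $c=o(L)$.

Suppose it diverges. If $\log c=o(L)$, every fixed $x$ eventually satisfies the inequality defining $J$, so $J\to\infty$ and $I\to\infty$. If instead $c\ge n^\kappa$ along a subsequence, then $J\le(2L)^{1/\gamma}$ gives $\log(2+cV(J)/J)\ge\kappa L/2$. Thus $V(J)\le2/\kappa$, and $\Lambda$ stays bounded along the subsequence.

In both cases $R$ is bounded away from zero at $c=\sqrt n$, and monotonicity covers larger $c$. $\square$

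### 4.4 Fixed Horizons

In this section $c$ is fixed. We need two estimates on powers of the functions of Section 3.1.

LEMMA 4.6. *Let $B_0$ be $B$ or $\tilde B$, let $\psi$ be a fixed function analytic near the unit circle, and let $g_j$ be the Fourier coefficients of $\psi B_0^K$. Then $|g_j|\lesssim e^{-\kappa K}$ for $0\le j\le\kappa K$. Moreover,*
$$\sum_{j\ge0}(1+j)^t|g_j|^2\lesssim K^t$$
*for each fixed $t\le0$, and for each fixed real $t$ if $b<1$.*

PROOF. Move the coefficient integral to a fixed circle of radius slightly below one, where $\max|B_0|<1$. This gives the first claim. Together with Parseval's identity, it gives the second for $t\le0$.

If $b<1$, the $M$-th derivative of $\psi B_0^K$ is $O(K^M)$ on the unit circle. Parseval's identity gives the case $t=2M$, and Hölder's inequality gives $0<t<2M$. $\square$

LEMMA 4.7. *Fix an integer $M>|\beta|$ and let $F(z)=(1-z^2)^{2M+1}B(z)^K$. For $0\le i\le M$,*
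$$(z\tfrac d{dz})^iF=K^i\psi_iB^K,\tag{8}$$
*where the $\psi_i$ vanish at $\pm1$ and are bounded in $C^1$ on the unit circle, uniformly in $K$. If $b=1$, they are polynomials with bounded degrees and coefficients. Moreover,*
$$|F_j|\lesssim K^{\beta-1/2}(1+j)^{-\beta}\qquad(j\ge0).$$

PROOF. The statements about $\psi_i$ follow from the recursion $\psi_{i+1}=z\psi_i'/K+z\psi_iB'/B$. Here $B'/B$ is analytic near the unit circle if $b<1$, and equals $-2/(1-z)^2$ if $b=1$.

Write $B(e^{\mathrm i\phi})=e^{\mathrm i\vartheta(\phi)}$. Then $\vartheta'=(1-a^2)/(1-2a\cos\phi+a^2)$ if $b<1$, and $\vartheta'=1/(1-\cos\phi)$ if $b=1$. In both cases $|\vartheta''|\gtrsim|\sin\phi|$.

Van der Corput's lemma [17, Ch. VIII] states that if a smooth real phase satisfies $|\Psi''|\ge\lambda$ on an interval, then
$$\Big|\int e^{\mathrm i\Psi}\psi\Big|\le C\lambda^{-1/2}\Big(\sup|\psi|+\int|\psi'|\Big).$$
Apply it with phase $K\vartheta-j\phi$ and amplitude $\psi_i$ on the at most four arcs where $2^{-k-1}\le|\sin\phi|\le2^{-k}$. Each contributes $O((K2^{-k})^{-1/2}2^{-k})$. Summing over $k\ge0$ gives $j^i|F_j|\lesssim K^{i-1/2}$.

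The case $i=M$ proves the claim for $j>\kappa K$. Lemma 4.6 covers smaller $j$. $\square$

PROOF OF THEOREM 4.2.

*Parts 1, 2 and 3(a): upper bounds.* For $j\ge1$, the unbiased weights have $e_j=(q-pr)^j=0$ and $v_j=(q+pr^2)^j=r^j$. Lemma 4.1 gives
$$R\lesssim\frac1n\sum_{j\le W}w_jr^j.\tag{9}$$
This proves the upper bounds in parts 1 and 3(a).

In part 2, all sizes are at most $CL$ except with probability $O(1/n)$. On that event, $\nu-\tilde\nu=\sum_ih_{X_i}\mathbf 1_{N_i\le CL}$, which is a sum of centered i.i.d. terms. Off that event we use $Z\le1$. So (9) holds with $\min(W,CL)$ in place of $W$.

*Parts 1, 2 and 3(a): lower bounds.* Part 1 follows from Lemma 4.2(ii). For the others, first let $W\le\kappa L$. Put
$$g_k=1-(-r)^k,\qquad G=\sum_kd_kg_k^2,\qquad\delta_k=\frac{d_kg_k}{\sqrt{nG}} .$$
For $j\ge1$, let $\Delta_j$ be the coefficient of $z^j$ in $\sum_{k\le W}\delta_k(cz-r)^k$. Then $(P\Delta)_k=\delta_k$ for $k\ge1$, so $\chi(\Delta)=1/n$. Also $\sum_j\Delta_j=\sum_k\delta_kg_k=\sqrt{G/n}$.

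Since $|\delta_k|\lesssim n^{-1/2}$, we have $|\Delta_j|\lesssim(2c)^Wn^{-1/2}$. This is at most $w_j$ for all $j\le W$ if $\kappa$ is small. Finally,
$$1+G\gtrsim\sum_{k\ge0}d_kr^{2k}=\sum_{j\le W}w_jr^j .$$
The two parts of Lemma 4.2 show that (9) is sharp for $W\le\kappa L$. This proves 3(a). Part 2 follows by monotonicity in $W$, because the sums of $j^{-\beta}$ up to $\kappa L$ and up to $CL$ have the same order.

*Part 3(b): preliminaries.* Let $Y$ be a sum of $k+1$ independent geometric variables on $\{0,1,\dots\}$ with ratio $bq$. Then
$$\sum_{j\ge k}(1+j)^{-\beta}b^j\binom jkp^kq^{j-k}=\frac{\rho^{-k}}{1-bq}\,\mathbb E(1+k+Y)^{-\beta}.$$
The moments of $Y/(1+k)$ are bounded uniformly in $k$. Together with Markov's inequality, this gives
$$(Pw)_k\asymp(1+k)^{-\beta}\rho^{-k}\ \ (k\ge0),\qquad d_k\asymp(Pw)_k\ \ (1\le k\le\kappa W).\tag{10}$$

Let $K$ be the least positive integer with $K^{1-\beta}s^{2K}\le1/n$. Then $K\asymp L$ and $K^{1-\beta}s^{2K}\asymp1/n$. As $a=s^\alpha$, the claimed rate has the order of $a^{2K}K^{1-2\beta}$. It dominates $1/n$ because $\alpha<1$.

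*Part 3(b): upper bound.* Use the contour weights. By Cauchy–Schwarz and Lemma 4.6,
$$\sum_{j\ge1}j^{-\beta}|f_j|\le K^{1/2}\Big(\sum_{1\le j\le K}j^{-2\beta}f_j^2\Big)^{1/2}+K^{-1/2}\Big(\sum_{j>K}j^{2-2\beta}f_j^2\Big)^{1/2}\lesssim K^{1/2-\beta}.$$
The lemma applies when $b=1$ because then $\beta>1$. Lemmas 4.3 and 4.6, with (10), now give
$$\sum_jw_j|e_j|\lesssim a^KK^{1/2-\beta},\qquad\sum_{j\le W}w_jv_j=\sum_kd_kh_k^2\lesssim(a/s)^{2K}K^{-\beta}.$$
Lemma 4.1 and the choice of $K$ yield $R\lesssim a^{2K}K^{1-2\beta}$.

*Part 3(b): lower bound.* Take $F$ from Lemma 4.7. Let $\lambda=1$ if $b<1$, and $\lambda=1-1/K$ if $b=1$. Define $(\Delta_j)_{j\ge0}$ by
$$F^*(z)=\varepsilon K^{1/2-\beta}(b-z)F(\lambda z)=\sum_j\Delta_jb^{-j}z^j .$$
Then $|\Delta_j|\lesssim\varepsilon w_j\lambda^j$ for $j\ge1$. Since $F^*(b)=0$, we have $|\sum_{j\ge1}\Delta_j|=\varepsilon bK^{1/2-\beta}a^K$.

The Taylor coefficients of $F^*(z_0+r_0u)$ are $(P\Delta)_k\rho^{k/2}$. We claim that
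$$\sum_k(1+k)^\beta\rho^k(P\Delta)_k^2\lesssim\varepsilon^2K^{1-\beta}s^{2K}\le\varepsilon^2/n.\tag{11}$$
For $b<1$, this is Lemma 4.6 applied to $\tilde B$.

For $b=1$, the map $(1+z)/(1-z)$ sends $\lambda\Gamma$ to a circle symmetric about the real axis. Its leftmost point is the image of $\lambda(q-p)$, which is $r-O(1/K)$. So $|B|^K\lesssim s^K$ on $\lambda\Gamma$. By (8), the $i$-th derivative of $F$ is $O(K^is^K)$ there for $i\le M$. Parseval's identity for $i=0$ and $i=M$, followed by Hölder's inequality, gives (11).

It remains to truncate. Let $\Delta'$ and $\Delta''$ be the parts of $\Delta$ on $1\le j\le W$ and on $j>W$. Cauchy–Schwarz gives
$$(P\Delta')_k^2\le d_k\,\big(P(\Delta'^2/w)\big)_k,\qquad(P\Delta'')_k^2\le(Pw)_k\,\big(P(\Delta''^2/w)\big)_k .$$
Use the first inequality for $k>\kappa W$. For $1\le k\le\kappa W$, write $(P\Delta')_k=(P\Delta)_k-(P\Delta'')_k$ and use the second inequality with (10) and (11). This yields
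$$\chi(\Delta')\lesssim\frac{\varepsilon^2}n+\sum_{j>\kappa W}\frac{\Delta_j^2}{w_j}.$$
The assumption on $W$ makes $\sum_{j>\kappa W}w_j\lambda^j=O(1/n)$. So for small $\varepsilon$ we have $|\Delta'_j|\le w_j$ and $\chi(\Delta')\le1/n$, while truncation changes $\sum_{j\ge1}\Delta_j$ by $O(1/n)$. Lemma 4.2 gives $R\gtrsim a^{2K}K^{1-2\beta}$.

*Part 4.* The upper bound in 3(b) uses only an upper bound on $w$. Its perturbation remains valid under any larger envelope, since enlarging $w$ decreases $\chi$. Compare $w_j$ with multiples of $b_1^j$ and $b_2^j$, where $1/r<b_1<b<b_2<1$. Then let $b_1,b_2\to b$ and use the continuity of (2). When $b=1$, use (3) for the upper bound in place of $b_2$. $\square$

### 4.5 The Big Data Paradox Revisited

The paradox of [16] is that a growing power-law network supplies more data but worse forecasts beyond $2T$, because $W$ grows with the network.

Theorem 4.2 shows how much of this persists when bias is allowed. Fix $c>2$. While $W\le\kappa\log n$, the worst-case error of every forecast is at least of order $W^{-\beta}(c-1)^W/n$. By $W=C\log^2n$, the minimax risk has stopped growing, up to a constant factor. In the scenario of [16], $W$ is a power of $n$, so the minimax risk tends to zero at the rate in 3(b).

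## 5. RESULTS

We now evaluate the theorems on common envelopes, taking $W=\infty$. Table 1 applies to $2\le c\le\sqrt n$.

| Envelope | Order of $1+\log(1/R)$ | $R\to0$ exactly when |
|---|---|---|
| Power law, log-normal, or $e^{-j^\gamma}$ with $0<\gamma<1/2$ | $1+L/c$ | $c=o(\log n)$ |
| $e^{-\sqrt j}$ | $L/c+\log^2(L/\log c)$ | $c=n^{o(1)}$ |
| $e^{-j^\gamma}$ with $1/2<\gamma<1$ | $L/c+\big(L/\log(2+cL^{1-1/\gamma})\big)^{2-1/\gamma}$ | $c=n^{o(1)}$ |
| $j^{-\beta}b^j$ with $b<1$ | $L/\log c$ | $c=n^{o(1)}$ |

Table 1: Best achievable accuracy and forecast horizon, where $L=\log n$.

To obtain the entries, take $V(x)=x^\gamma$ and $\ell=L/J^\gamma$. By (4), $\ell=\log(2+cL^{1-1/\gamma}\ell^{1/\gamma-1})$, so $\ell\asymp\log(2+cL^{1-1/\gamma})$. Then $1+I^2\asymp J^{2\gamma-1}$ for $\gamma>1/2$, and $I=\log J$ for $\gamma=1/2$.

For fixed $c>1+1/b$, an exponential envelope always improves on the exponent $1/(c-1)$ that holds without tail assumptions. Indeed, concavity of $\operatorname{arsinh}$ gives $\alpha\ge r_0/z_0>1/(c-1)$ when $b<1$. For $b=1/2$, formula (2) gives $\alpha\approx0.80$ at $c=4$ and $\alpha\approx0.49$ at $c=10$. The corresponding power-law exponents are $1/3$ and $1/9$.

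## 6. RELATED WORK

The theorem of Ribeiro et al. [16] rests on the Cramér–Rao analysis of Murai et al. [12], where the sum in (9) already appears. Hohn and Veitch [8] had observed the threshold $p=1/2$ for particular estimators. Those bounds concern a single $\theta$ and a restricted class of estimators. Ours concern all estimators and are therefore stated in the worst case over an envelope.

Closest to our work are Polyanskiy, Suresh and Wu [14] on lossy population recovery and Polyanskiy and Wu [15] on distinct elements. They determine the squared error $n^{-\min(1,\,p/(1-p))}$ up to logarithmic factors. The exponent $1/(c-1)$ and the bound (3) are essentially theirs. The use of complex analysis on the disk $|z-q|\le p$, including the function $\exp(-\frac{1+z}{1-z})$, comes from this line of work [3, 11, 14]. We add the dependence on the tail and on $W$, matching logarithmic factors for our classes, and the law for growing $c$.

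In the unseen species problem, Orlitsky, Suresh and Wu [13] established the logarithmic horizon, and Eriksson [4] recently sharpened the logarithmic factors in the upper bound. Longer horizons are known when species probabilities are regularly varying [4, 5]. That assumption prescribes the asymptotic shape of the rare part of the population, whereas we assume only an upper bound on size probabilities.

Several of our tools are classical. The integral in Corollary 4.1 is Krein's integral from the Stieltjes moment problem [10]. Step 2 of Lemma 4.4 adapts the stepwise Taylor argument for quasi-analytic functions [1]. The product of averages in Lemma 4.5 is a discrete form of Ingham's construction [9]. Formula (1) uses Carleman's quenching functions [2], and $\alpha$ is the harmonic measure of $\Gamma$ at the origin, as in the two-constants theorem. To our knowledge, Theorem 4.1 and the tail-dependent rates of Theorem 4.2 have not appeared in the published literature.

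## 7. CONCLUSIONS

We replaced the lower bounds of [16] for unbiased forecasts with two-sided minimax bounds under a known envelope. For regular tails, a truncated Krein integral governs the accuracy at all horizons $2\le c\le\sqrt n$. Its convergence decides whether the horizon is $o(\log n)$ or $n^{o(1)}$.

Three questions remain open. Theorem 4.1 does not identify the constant in the exponent. Above the threshold, Theorem 4.2 does not give the order of $R$ for $W$ between the ranges of 3(a) and 3(b). Finally, our weights are tuned to the envelope, and we have not addressed adaptation to an unknown tail.
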